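# Learning noisy threshold models from pairwise tables

Claude

*Autonomous unpublished manuscript*

**Abstract** In a noisy threshold model, an effect occurs when at least $k$ of its causes succeed. We ask whether such a model can be recovered without ever observing two causes together. We show that, for independent causes, the $2\times2$ tables of each cause against the effect determine the whole conditional probability table. Outside a degenerate case, they also determine the threshold, the leak and all causal parameters. Up to negation, constants and one simple exception, no other symmetric Boolean function allows such a recovery. The recovery is stable: with $n$ causes whose probabilities are bounded away from zero and one, an error $\delta$ in the tables gives an error $O(n\delta\ln(1/\delta))$ in the model, which is optimal up to the logarithm. We present a polynomial-time algorithm that attains this bound, with no assumptions on the threshold or the parameters.

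**Keywords** Bayesian networks · Causal independence · Identifiability · Chow parameters

## 1 Introduction

Causal independence models replace the exponentially large probability table of a node in a Bayesian network by one parameter per cause and a rule for combining the causes. The best-known example is the noisy OR (Pearl 1988). Jurgelenaite and Heskes (2008) studied learning when the rule is a symmetric Boolean function, and found threshold functions useful in classification. Their EM algorithm takes the function as known and uses records in which all causes are observed together. They ruled out non-global maxima of the likelihood only for OR and AND, and left the learning of the function itself open.

Knowledge about causes is often collected one cause at a time, as when a study reports the $2\times2$ table of a risk factor against an outcome. These *pairwise tables* are also all that a naive Bayes classifier retains. Can one tell from them how many causes must act together? No table shows two causes, and a count of parameters leaves no slack. Apart from the probabilities of the $n$ causes, the tables contain $n+1$ numbers, while a model with a leak has $n+1$ real parameters in addition to its threshold.

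We show that, for independent causes, the answer is nevertheless yes. We also determine the symmetric functions for which pairwise tables suffice, and give a polynomial-time algorithm that learns the threshold and the parameters together.

Several earlier results are close to this problem. For the noisy OR, Cheng (1997) expressed each causal parameter through its own pairwise table, and Halpern and Sontag (2013) learned noisy OR networks from low-order moments. Chow (1961) proved that a deterministic linear threshold function is determined by its pairwise tables. Stable and algorithmic versions are due to Birkendorf et al. (1998), O'Donnell and Servedio (2011) and De et al. (2014). These results allow weighted thresholds, but rest on the function taking only the values 0 and 1, which fails when causes are unreliable. Gresele et al. (2022) studied how to merge causal models of single causes without a parametric form. Finally, if the threshold is known and there is no leak, exact uniqueness can be deduced from the theorem of Chen et al. (1994) that the inclusion probabilities of a conditional Bernoulli sample determine its odds up to a common factor. To our knowledge, an unknown threshold, a leak and estimated tables have not been treated before.

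Section 2 introduces the models. Section 3 develops our main tool, a comparison of two models along a suitably chosen path. Identifiability is analysed in Sect. 4, learning is the subject of Sect. 5, and Sect. 6 discusses what remains open. The Appendix reduces a factor $n$ in the comparison to a logarithm.

## 2 Noisy threshold models and their pairwise tables

### 2.1 Symmetric causal independence models

Throughout, the binary causes $C_1,\dots,C_n$ are independent, with $\Pr(c_i^+)=\rho_i\in(0,1)$. The superscripts $+$ and $-$ denote presence and absence. A leaky cause $C_0$ is always present, so $\rho_0=1$. Given the causes, the hidden variables $H_0,\dots,H_n$ are independent with $\Pr(h_i^+\mid\mathbf c)=\theta_ic_i$, where $\theta_i\in[0,1]$. The effect is $E=\gamma_S$, where $S=\sum_iH_i$ and the constants $\gamma_0,\dots,\gamma_{n+1}\in\{0,1\}$ define a symmetric Boolean function.

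The *exact* function $\epsilon_k$ has $\gamma_l=1$ only for $l=k$. The *threshold* function $\tau_k$, $1\le k\le n+1$, has $\gamma_l=1$ exactly for $l\ge k$, and gives a *noisy threshold model*.

We call $T(\mathbf c)=\Pr(e^+\mid\mathbf c)$ the *full table*. Two models are always compared under the same $\boldsymbol\rho$, and primes refer to the second model. The total variation distance between their joint distributions of causes and effect is
$$\operatorname{dist}(T,T')=\sum_{\mathbf c}\Pr(\mathbf c)\,|T(\mathbf c)-T'(\mathbf c)|.$$

### 2.2 Pairwise tables

Given $\boldsymbol\rho$, the pairwise tables are equivalent to the numbers
$$F=\Pr(e^+),\qquad F_i=\Pr(e^+\mid c_i^-),\quad i=1,\dots,n.$$
We put $d_i=F-F_i$. Unconditionally, the $H_i$ are independent with success probabilities $p_i=\rho_i\theta_i$. Thus $F$ is affine in each $p_i$, and $F_i$ is obtained from it by setting $p_i=0$. The same rule defines $F_0$ and $d_0$, but these are not observable.

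In a noisy threshold model,
$$\theta_i\frac{\partial T(\mathbf c)}{\partial\theta_i}=\Pr(h_i^+,S=k\mid\mathbf c),\qquad d_i=p_i\frac{\partial F}{\partial p_i}=\Pr(h_i^+,S=k).\tag{1}$$
By coupling the hidden variables, replacing $\mathbf p$ by $\mathbf p'$ changes each of $F$, $F_i$ and $d_i$, and the full table in distance, by at most $\|\mathbf p-\mathbf p'\|_1$.

The leak lets us pass continuously from one threshold to the next.

**Lemma 1** *For every noisy threshold model and every $x\in[0,1]$, there is a noisy threshold model with $F'=x$, $\operatorname{dist}(T,T')=|F-x|$ and $|F_i-F_i'|\le|F-x|/(1-\rho_i)$ for $i=1,\dots,n$.*

*Proof* Keep $\theta_1,\dots,\theta_n$ fixed. Threshold $k$ with $\theta_0=1$ gives the same table as threshold $k-1$ with $\theta_0=0$. Varying $(k,\theta_0)$ therefore gives a continuous, pointwise monotone family of tables from $T\equiv0$ to $T\equiv1$. Choose a member with $F'=x$. Both claims hold because $T-T'$ has constant sign. □

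### 2.3 The Poisson binomial distribution

Let $\mathrm B(l;\mathbf p)=\Pr(S=l)$, and suppose that $0<p_i<1$ for all $i$. We write $P=\Pr(S=k)$ and use the subscript $k$ for moments conditional on $S=k$. For $i\ne j$, define
$$a_{ij}=-P\operatorname{Cov}_k(H_i,H_j).$$
If $\mathbf q$ is $\mathbf p$ with entries $i$ and $j$ removed, then
$$a_{ij}=\frac{p_i(1-p_i)p_j(1-p_j)}{P}\Big(\mathrm B(k-1;\mathbf q)^2-\mathrm B(k-2;\mathbf q)\,\mathrm B(k;\mathbf q)\Big)\ge0,$$
because the Poisson binomial distribution is log-concave by Newton's inequalities.

For disjoint index sets, let $a(K,L)=\sum_{i\in K,j\in L}a_{ij}$, and let $S_K=\sum_{i\in K}H_i$. Given $S=k$, the sum $S_K+S_{K^c}$ is constant, so
$$P\operatorname{Var}_k(S_K)=a(K,K^c).\tag{2}$$
This view of the covariances as edge weights of a graph is also used by Anari et al. (2026) and Cesari and Colomboni (2026) in correlated sampling.

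## 3 Comparison of two models

### 3.1 Common threshold

In this subsection we allow several leaks. The index set $I$ has $m$ elements: the $n$ causes, and leaks with $\rho_i=1$. The threshold $k\le m$ is fixed, and a model is a vector $\mathbf 0\le\mathbf p\le\boldsymbol\rho$. Dots denote derivatives with respect to $t$.

**Lemma 2** *Let $\mathbf p(t)\in(0,1)^I$ be a differentiable path along which $F$ is constant, and let $v_i=\dot p_i/p_i$. Then*
$$(1-p_j)\,\dot d_j=\sum_{i\ne j}a_{ij}(v_j-v_i).\tag{3}$$

*Proof* Put $X=\sum_iv_iH_i$. By (1), $\mathbb E[X\mathbf 1_{S=k}]=\dot F=0$, so $\mathbb E_kX=0$. Applying (1) with $p_j$ set to zero gives
$$(1-p_j)\dot F_j=\mathbb E[X(1-H_j)\mathbf 1_{S=k}].$$
Hence $(1-p_j)\dot d_j=P\operatorname{Cov}_k(X,H_j)$. Since $\sum_i\operatorname{Cov}_k(H_i,H_j)=0$, this is (3). □

In particular, $d_j$ cannot decrease while $v_j$ is the largest velocity, and cannot increase while $v_j$ is the smallest. We will join two models by a path on which every moving coordinate has an extreme velocity.

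**Proposition 1** *Let $\mathbf p,\mathbf p'$ be models with $F=F'$, and let*
$$U=\sum_{j\in I}(1-p_j')\max\{d_j-d_j',0\}.$$
*Then:*

*(a) $\sum_{j\in I}(1-p_j')(d_j-d_j')\ge0$.*

*(b) $\operatorname{dist}(T,T')\le2(m-1)U$.*

*(c) If $\lambda\le1$ and $p_j<\lambda p_j'$ for some $j$, then some $i$ satisfies $p_i\le\lambda p_i'$ and $d_i\le d_i'$.*

*Proof* First suppose that $\mathbf p\ne\mathbf p'$ and that all entries lie in $(0,1)$. Put $z_i=\ln(p_i'/p_i)$. As $F$ is strictly increasing in every coordinate, both $s^*=\max_iz_i$ and $t^*=-\min_iz_i$ are positive.

*The path.* For $0\le t\le t^*$, let
$$p_i(t)=p_i\exp\big(\max\{-t,\min\{z_i,s(t)\}\}\big),$$
where $s(t)\in[0,s^*]$ is the unique value that keeps $F$ unchanged. It exists because $s=0$ gives a vector below $\mathbf p$ and $s=s^*$ gives a vector above $\mathbf p'$. By the implicit function theorem, $s$ is increasing and piecewise smooth. Each coordinate moves monotonically from $p_i$ to $p_i'$, so the path consists of models.

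The velocity $v_i$ equals $-1$ on $L_t=\{i:z_i<-t\}$, equals $\dot s$ on $R_t=\{i:z_i>s(t)\}$, and is zero elsewhere. A coordinate in $L_t$ has had the smallest velocity throughout $[0,t]$, and a coordinate in $R_t$ has had the largest. Lemma 2 therefore gives
$$\dot p_j(t)\,\big(d_j(t)-d_j(0)\big)\ge0\quad\text{for all }j.\tag{4}$$
A coordinate with $z_i=s^*$ has the largest velocity along the whole path, which proves (c).

*Flows.* Call $K=\{j:z_j\le x\}$, for real $x$, a *lower set*, and define
$$J_K(t)=\sum_{j\in K,\ i\notin K}a_{ij}(v_i-v_j).$$
Every term is non-negative, because the velocities are ordered like the $z_i$. By (3), $J_K=-\sum_{j\in K}(1-p_j(t))\dot d_j$. Integration by parts and (4) yield
$$\begin{aligned}0\le\int_0^{t^*}J_K\,dt&=\sum_{j\in K}\Big[(1-p_j')(d_j-d_j')-\int_0^{t^*}\dot p_j(t)\big(d_j(t)-d_j(0)\big)dt\Big]\\&\le\sum_{j\in K}(1-p_j')(d_j-d_j')\le U.\end{aligned}\tag{5}$$
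Taking $K=I$ proves (a).

*Distance.* By (1), $\dot T(\mathbf c)=\mathbb E[X\mathbf 1_{S=k}\mid\mathbf c]$, where $X=\dot s\,S_{R_t}-S_{L_t}$ and $\mathbb E_kX=0$. Thus
$$\sum_{\mathbf c}\Pr(\mathbf c)|\dot T(\mathbf c)|\le P\,\mathbb E_k|X-\mathbb E_kX|.$$
An integer-valued variable $Y$ with an independent copy $Y'$ satisfies
$$\mathbb E|Y-\mathbb EY|\le\mathbb E|Y-Y'|\le\mathbb E(Y-Y')^2=2\operatorname{Var}Y.$$
Applying this to $S_{L_t}$ and $S_{R_t}$, and using (2), we obtain
$$\operatorname{dist}(T,T')\le2\int_0^{t^*}\big(a(L_t,L_t^c)+\dot s\,a(R_t,R_t^c)\big)\,dt.\tag{6}$$
The integrand is the sum of $a_{ij}|v_i-v_j|$ over unordered pairs. There are at most $m-1$ non-empty proper lower sets, and every pair with $v_i\ne v_j$ is separated by one of them. So the integrand is at most the sum of $J_K$ over these sets, and (b) follows from (5).

*Boundary values.* If $F=0$, both tables and all $d_j,d_j'$ vanish, and the claims are trivial. Otherwise replace $\mathbf p$ by $(1-\varepsilon)\mathbf p+\varepsilon\boldsymbol\rho/2$, and likewise $\mathbf p'$. Then scale down the vector with the larger $F$ until equality is restored. The scaling factor tends to 1 as $\varepsilon\to0$, since $F(x\mathbf p)$ and $F(x\mathbf p')$ are non-constant, non-decreasing polynomials in $x\in[0,1]$. All three claims pass to the limit, in (c) along a subsequence with a fixed $i$. □

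### 3.2 Different thresholds

The quantity $U$ involves the unobservable $d_j$ of the leaks. We now remove them, and with them the assumption of a common threshold.

**Proposition 2** *Let two noisy threshold models, with arbitrary thresholds and leaks, satisfy $F=F'$, and let $D=\sum_{i=1}^n|F_i-F_i'|$. Then*
$$\operatorname{dist}(T,T')\le4nD.$$

*Proof* If $k=k'$, name the models so that $p_0\le p_0'$. Proposition 1(a), with the models exchanged, gives $(1-p_0)(d_0-d_0')\le D$. Since $1-p_0'\le1-p_0$, we have $U\le2D$. Apply Proposition 1(b) with $m=n+1$.

Otherwise name the models so that $r=k-k'>0$. Represent both with threshold $k$ and $r+1$ leaks, whose parameters are
$$(\theta_0,0,\dots,0)\quad\text{and}\quad(1,\dots,1,\theta_0'),$$
respectively. This changes neither table. The first $r$ leaks have $1-p_j'=0$, and the last has $d_j=0$. No leak contributes to $U$, so $U\le D$. Apply Proposition 1(b) with $m=n+r+1\le2n+1$. □

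## 4 Analysis of identifiability

### 4.1 Noisy threshold models

**Theorem 1** *Two noisy threshold models with the same pairwise tables have the same full table. If, in addition, $\theta_0,\theta_0'<1$ and more than $k$ of $\theta_0,\dots,\theta_n$ are positive, then $k=k'$ and $\boldsymbol\theta=\boldsymbol\theta'$.*

The extra conditions exclude ambiguities that no data could resolve. A leak equal to 1 merely lowers the threshold. If exactly $k$ parameters are positive, only their product matters, and with fewer the effect is impossible.

*Proof* The first claim is Proposition 2 with $D=0$. For the second, we read the parameters from the full table.

Rewrite a model without a leak as one with leak 1 and the next threshold. The model then has leak $t\in(0,1]$ and threshold $r+1$. Write $T(A)$ for the row in which exactly the causes in $A\subseteq\{1,\dots,n\}$ are present. Then $r$ is the least size of a set with $T(A)>0$.

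If $r=0$, then $t=T(\emptyset)<1$ and $\theta_i=(T(\{i\})-t)/(1-t)$.

If $r\ge1$, the causes with $\theta_i>0$ are those that belong to an $r$-set with a positive row. By assumption, there are at least $r+1$ of them. For a set $A$ of $r+1$ such causes, put $\theta^A=\prod_{i\in A}\theta_i$. Then
$$T(A\setminus i)=\frac{t\theta^A}{\theta_i},\qquad T(A)=\sum_{i\in A}T(A\setminus i)+(1-(r+1)t)\,\theta^A,$$
and hence
$$\frac{T(A)-\sum_{i\in A}T(A\setminus i)}{\prod_{i\in A}T(A\setminus i)^{1/r}}=\frac{1-(r+1)t}{t^{1+1/r}}.$$
The right side has derivative $-(1+1/r)(1-t)t^{-2-1/r}$, so it is strictly decreasing on $(0,1]$. This determines $t$, then $\theta^A$, and then each $\theta_i$. □

*Example 1* Let $n=2$ and $0<\theta_i<1$ for all $i$. Direct calculation gives
$$(1-F)-(1-F_1)(1-F_2)=\begin{cases}\theta_0(1-F)&\text{if }k=1,\\-F_1F_2(1-\theta_0)^2/\theta_0^2&\text{if }k=2.\end{cases}$$
The sign distinguishes the two thresholds, and the magnitude gives the leak.

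Theorem 1 also bears on elicitation. A noisy OR is usually elicited by asking about one present cause at a time, but for $k\ge3$ all such answers are zero. One can ask about one *absent* cause at a time instead.

**Corollary 1** *Among noisy threshold models with $\theta_1,\dots,\theta_n<1$, the full table is determined by the $n+1$ rows in which at most one cause is absent.*

*Proof* Given two such models, choose $\rho_i<1$ larger than $\theta_i$ and $\theta_i'$ for $i\ge1$. The given rows are the numbers $F,F_1,\dots,F_n$ of the models with parameters $\theta_i/\rho_i$ and $\theta_i'/\rho_i$. By Theorem 1, these rescaled models have the same full table. The original tables are obtained from it by averaging, with each present cause kept independently with probability $\rho_i$. □

### 4.2 General case

We say that pairwise tables *suffice* for a symmetric function $f$ if, for every $\boldsymbol\rho$, any two models with function $f$ and the same pairwise tables have the same full table.

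**Theorem 2** *Let $n\ge2$. Pairwise tables suffice for a symmetric function $f$ of $H_0,\dots,H_n$ if and only if $f$ or its negation is a constant, a threshold function or $\epsilon_n$.*

*Proof* Negation is immaterial, constants are trivial, and thresholds are covered by Theorem 1. For $\epsilon_n$, all rows with two or more absent causes vanish. So $F_i$ determines the row in which only $C_i$ is absent, and $F$ determines the remaining row.

For any other function, the differences $\Delta_l=\gamma_{l+1}-\gamma_l$, $0\le l\le n$, take both signs. In each of three cases we construct two vectors $\mathbf p$. We take $\rho_1=\dots=\rho_n<1$ larger than all their entries.

*Case 1: $\gamma_0,\dots,\gamma_n$ alternate.* Take $(p_0,\dots,p_n)=(\frac14,\frac12,\dots,\frac12)$ and the vector obtained by exchanging $p_0$ and $p_1$. By symmetry, they have the same $F$. Once a cause is removed, the effect is a parity, or its negation, that includes a fair coin. Hence $F_i=\frac12$ in both models. The rows with no present cause differ.

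*Case 2: $\Delta_0,\dots,\Delta_{n-1}$ take both signs, and Case 1 does not apply.* Put $S'=S-H_1-H_2$. As a function of $(p_0,p_3,\dots,p_n)$, the mean $\mathbb E\Delta_{S'}$ takes both signs at corners of the cube. Fix an interior point at which it vanishes, and choose distinct $p_1,p_2\in(0,1)$. Since
$$F_1=\mathbb E\gamma_{S'}+p_2\mathbb E\Delta_{S'},\qquad F_2=\mathbb E\gamma_{S'}+p_1\mathbb E\Delta_{S'},$$
exchanging $p_1$ and $p_2$ preserves $F_1$ and $F_2$. By symmetry, it also preserves $F,F_3,\dots,F_n$.

Let $g_l=(1-\theta_0)\Delta_l+\theta_0\Delta_{l+1}$ for $0\le l\le n-2$. If all $g_l$ vanished, then $\Delta_0,\dots,\Delta_{n-1}$ would be all zero or all non-zero, and both are excluded. Let $l$ be least with $g_l\ne0$, and let $A\subseteq\{3,\dots,n\}$ have size $l$. The exchange changes $T(A\cup\{1\})$ by $(\theta_2-\theta_1)g_l\theta^A\ne0$.

*Case 3: $\Delta_0,\dots,\Delta_{n-1}$ do not take both signs.* Up to negation, $\gamma_l=1$ exactly for $k\le l\le n$, where $1\le k\le n-1$. Put $p_0=t$ and $p_1=\dots=p_n=x$. Let $b_l$ and $\bar b_l$ be the binomial probabilities with parameters $(n,x)$ and $(n-1,x)$. Then
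$$\begin{aligned}\partial_tF&=b_{k-1}-x^n,& x\,\partial_xF&=t(k-1)b_{k-1}+(1-t)kb_k-tnx^n,\\ \partial_tF_1&=\bar b_{k-1},& x\,\partial_xF_1&=t(k-1)\bar b_{k-1}+(1-t)k\bar b_k.\end{aligned}$$
The Jacobian determinant of $(t,x)\mapsto(F,F_1)$, multiplied by $x$, is
$$t(n-k+1)x^n\bar b_{k-1}-(1-t)k\big(x^n\bar b_k+b_k\bar b_{k-1}-b_{k-1}\bar b_k\big).$$
Since $b_k\bar b_{k-1}>b_{k-1}\bar b_k$, it is negative near $t=0$ and positive near $t=1$. A continuous injective map from a connected open subset of the plane into the plane has constant orientation. Hence two distinct points of $(0,1)^2$ give the same pairwise tables.

On rows with at most $k$ present causes, these models agree with the corresponding noisy threshold models. By the proof of Theorem 1, those rows determine $(t,x)$. So the full tables differ. □

## 5 Learning from estimated tables

In this section and the Appendix, we assume that $\beta\le\rho_i\le1-\beta$ for $i=1,\dots,n$ and a fixed $\beta>0$. Constants in $O(\cdot)$ depend only on $\beta$.

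### 5.1 Stability

The following refinement of Proposition 2 is proved in the Appendix.

**Proposition 3** *In the setting of Proposition 2, if $0<D\le1$, then $\operatorname{dist}(T,T')=O(D\ln(3n/D))$.*

**Theorem 3** *If each of the numbers $F,F_1,\dots,F_n$ differs between two noisy threshold models by at most $\delta\in(0,\frac12]$, then*
$$\operatorname{dist}(T,T')\le9n^2\delta/\beta\qquad\text{and}\qquad\operatorname{dist}(T,T')=O(n\delta\ln(1/\delta)).$$

*Proof* By Lemma 1, we can make $F=F'$ at a cost of at most $\delta$ in distance. Afterwards $D\le2n\delta/\beta$, and Proposition 2 gives the first bound. The second is trivial if $2n\delta/\beta>1$. Otherwise it follows from Proposition 3, because $D\ln(3n/D)$ is increasing on $(0,1]$. □

The next example shows that the second bound is optimal up to the logarithm, even for a known threshold and no leak.

*Example 2* Let $r=2k-1$, $n=2r$, $\rho_i=\frac12$ and $\theta_0=0$. Put $\theta_i=1-x$ for $1\le i\le r$ and $\theta_i=x$ for $i>r$. Let $N_1$ and $N_2$ count the present causes in the two halves, and let $q=\Pr(N_1=k)=\Pr(N_1=k-1)$. At $x=0$,
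$$\partial_xT=N_2\mathbf 1_{N_1=k-1}-k\mathbf 1_{N_1=k},$$
so the distance from the model with $x=0$ grows at rate $q(r/2+k)>qn/2$. The derivative of $F$ is $-q/2$. That of $F_i$ is $qk/r$ for $i\le r$ and $-q$ for $i>r$. For small $x$, therefore, $\operatorname{dist}(T,T')\ge n\delta/2$, where $\delta$ is the largest change in $F,F_1,\dots,F_n$.

### 5.2 Algorithm

The input consists of $\boldsymbol\rho$, an accuracy $\delta\le\frac12$, and estimates $\hat F,\hat F_1,\dots,\hat F_n\in[0,1]$, each within $\delta$ of its value in an unknown noisy threshold model. Put $\eta=2\delta/\beta$ and $\zeta=\eta^2/2$. If $\eta>1/(2n)$ or $\hat F\le\eta$, output the model $\boldsymbol\theta=\mathbf 0$. Otherwise let $\hat d_i=\max\{\hat F-\hat F_i,0\}$.

For every threshold $k$ and every multiple $\hat d_0\in[0,1]$ of $\eta$, put $b_j=\hat d_j+2\eta$ for $j=0,\dots,n$, and perform the following run.

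**Initial step:** Start at $\mathbf p=\boldsymbol\rho$, and abandon the run if $F<\hat F$. Lower the coordinates one after another, each $p_j$ at most down to $\rho_j\hat F/(n+1)$, until $F=\hat F$. This point is reached because $F\le\sum_jp_j$.

**Exchange step:** If $d_j\le b_j+\eta$ for all $j$, stop and keep $(k,\mathbf p)$ as a candidate. Otherwise choose $j$ with $d_j>b_j+\eta$. Choose $i$ with $p_i\le(1-\zeta)\rho_i$ and $d_i\le b_i-\eta$, abandoning the run if there is none. Multiply $p_i$ by $1+\zeta$, lower $p_j$ to restore $F=\hat F$, and repeat this step.

The output is the candidate that minimizes $\sum_{i=1}^n|d_i-\hat d_i|$, with $\theta_i=p_i/\rho_i$. Each adjustment of $F$ solves one linear equation.

**Theorem 4** *The algorithm uses $O(n^4\delta^{-4}\ln(n/\delta))$ arithmetic operations and returns a noisy threshold model at distance $O(n\delta\ln(1/\delta))$ from the unknown model.*

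*Proof* The bound is immediate in the two cases with output $\boldsymbol\theta=\mathbf 0$. In the remaining case, $2\eta\le b_j\le2$ for all $j$.

*Number of operations.* Consider $\Psi=\sum_jb_j\ln p_j$. Raising $p_i$ increases $F$ by $\zeta d_i$ and $F_j$ by at most $\zeta$, so $d_j$ stays above $b_j$. Hence $p_j$ is multiplied by $1-x$, where $x\le\zeta d_i/b_j\le\frac12$. The increase of $\Psi$ is
$$b_i\ln(1+\zeta)+b_j\ln(1-x)\ge\zeta(b_i-d_i)-\zeta^2-\frac{\zeta^2}{2\eta}\ge\zeta\eta-\frac{\zeta^2}{\eta}=\frac{\eta^3}{4}.$$
As $\mathbf p\le\boldsymbol\rho$ throughout, the total increase is at most $2(n+1)\ln((n+1)/\eta)$. Each of the $O(n/\eta)$ runs therefore has $O(n\eta^{-3}\ln(n/\eta))$ steps. The Poisson binomial recursions in the Appendix of Jurgelenaite and Heskes (2008) give $F$ and all $d_j=p_j\mathrm B(k-1;\mathbf p_{\setminus j})$ in $O(n^2)$ operations.

*Accuracy.* By Lemma 1, there is a model $(k^*,\mathbf p^*)$ within distance $\delta$ of the unknown one, with $F^*=\hat F$ and $|d_i^*-\hat d_i|\le\eta$ for $i\ge1$. Consider a run with $k=k^*$ and $|d_0^*-\hat d_0|\le\eta$. In this run, $d_j^*+\eta\le b_j\le d_j^*+3\eta$ for all $j$.

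The run passes the initial step because $\mathbf p^*\le\boldsymbol\rho$. If an exchange is needed, then $F_j<F_j^*-2\eta$ for some $j$. This rules out $\mathbf p\ge(1-\zeta)\mathbf p^*$, which would give $F_j\ge F_j^*-n\zeta\ge F_j^*-\eta$. Proposition 1(c) then supplies an index $i$ with
$$p_i\le(1-\zeta)p_i^*\le(1-\zeta)\rho_i,\qquad d_i\le d_i^*\le b_i-\eta.$$
So the run is never abandoned.

Its candidate satisfies $d_j-d_j^*\le4\eta$ for all $j$. By Proposition 1(a), the negative terms of $\sum_j(1-p_j^*)(d_j-d_j^*)$ cannot outweigh the positive ones. Hence
$$\sum_{i=1}^n|d_i-d_i^*|\le8(n+1)\eta/\beta.$$
For the output, this sum is larger by at most $2n\eta$, so it is $O(n\delta)$. Proposition 3 completes the proof, as in Theorem 3. □

By Hoeffding's inequality, distance $\varepsilon\le\frac12$ is reached with probability $1-\alpha$ when each table is estimated from
$$O\big(n^2\varepsilon^{-2}\ln^2(n/\varepsilon)\ln(2n/\alpha)\big)$$
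observations. The tables may come from one sample or from separate samples of the same population. If $\boldsymbol\rho$ is also estimated, one can use upper estimates within $O(\delta)$. The true $\mathbf p$ then remains admissible, and the distance changes by $O(n\delta)$.

## 6 Discussion

For independent causes, a noisy threshold model is determined by tables that each mention a single cause. Such tables contain just as many numbers as the model has real parameters, and yet they also reveal the threshold. For threshold functions, this gives a way to learn the interaction function with a global guarantee and in polynomial time.

The results assume that the model is correctly specified and that the causes are independent. Corollary 1 needs no distribution of the causes, but we have not treated observational data with dependent causes. We do not know whether the logarithm in Theorem 3 is necessary. Example 2 concerns worst-case errors in the tables, so it does not show that the sample size above is optimal. The algorithm was chosen for its short analysis and has not been evaluated experimentally. For the functions excluded by Theorem 2, it remains to determine how many causes must be observed together.

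## Appendix

We prove Proposition 3. The factor $m-1$ in Proposition 1(b) came from applying (5) to every lower set, and we show that logarithmically many sets suffice.

We start from the representation in the proof of Proposition 2. It has $m\le2n+1$ and $U\le2D$, and its leaks show at most three distinct pairs $(p_j,p_j')$.

### A.1 Moving away from the boundary

If $F\le D$ or $F\ge1-D$, then $\operatorname{dist}(T,T')\le2D$. Otherwise put $\xi=\beta D^2/(100m^3)$ and clip all entries of both vectors to $[2\xi,1-2\xi]$. The vectors remain below $\boldsymbol\rho$, and each value of $F$ changes by at most $2m\xi\le D/2$.

Next multiply the vector with the larger $F$ by $e^{-x}$ to restore equality. The Efron–Stein inequality for the variance of $E$ gives
$$F(1-F)\le\sum_jp_j(1-p_j)\Pr(S-H_j=k-1)\le\sum_jd_j=-\frac{dF}{dx}.$$
Thus $F$ falls at rate at least $D/4$, and $x\le16m\xi/D\le\frac12$.

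All entries now lie in $[\xi,1-\xi]$, and each vector has moved by at most $18m^2\xi/D\le D/(10m)$ in $\ell_1$ norm. The distance has therefore changed by at most $D$, and now $U\le3D$. The leaks still show at most three distinct pairs. It remains to prove that
$$\operatorname{dist}(T,T')=O(U\ln(m/\xi)).\tag{7}$$
If $k=m$, all $a_{ij}$ vanish and (6) gives distance zero. We therefore assume $k<m$.

### A.2 Conditional variances along the path

Let $\pi_j=\mathbb E_kH_j$, $w_j=\pi_j(1-\pi_j)$ and $V(K)=\sum_{j\in K}w_j$. We use Theorem 1.1 of Cesari and Colomboni (2026): for $m$ independent Bernoulli variables with parameters in $(0,1)$, conditioned on their sum being $k\in\{1,\dots,m-1\}$, the covariance matrix dominates
$$\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^T/V(I)$$
in the positive semidefinite order. Together with (2), this gives
$$a(K,K^c)\ge P\,\frac{V(K)V(K^c)}{V(I)}\ge\frac P2\min\{V(K),V(K^c)\}.\tag{8}$$

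Along the path of Proposition 1, let $y_j=\ln(p_j/(1-p_j))$ and $\mu(t)=\max_j|\dot y_j|$. For a cause, $|\dot y_j|\le(1+\dot s)/\beta$, and $s^*,t^*\le\ln(1/\xi)$. The $y_j$ of the leaks follow at most three distinct monotone trajectories, each of length at most $2\ln(1/\xi)$. Hence
$$\int_0^{t^*}\mu\,dt=O(\ln(1/\xi)).$$

For a non-empty proper set $K$, put $q_K=\ln(V(K)/V(K^c))$. We have $\dot\pi_j=\sum_i\dot y_i\operatorname{Cov}_k(H_i,H_j)$, and the absolute values of these covariances sum to $2w_j$. It follows that $|\dot w_j|\le2\mu w_j$, and so $|\dot q_K|\le4\mu$.

The odds of $\pi_j$ equal the odds of $p_j$ times $e_{k-1}/e_k$, where $e_l$ is the $l$th elementary symmetric polynomial in the other $m-1$ odds. These odds lie in $[\xi,1/\xi]$, so $ke_k/e_{k-1}$ lies between $(m-k)\xi$ and $(m-k)/\xi$. The odds of $\pi_j$ thus lie in $[\xi^2/m,\,m/\xi^2]$, and $|q_K|=O(\ln(m/\xi))$.

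### A.3 Reducing the number of lower sets

Consider $Q(t)=q_{L_t}(t)$ for $t<t^*$. Since $L_t$ shrinks, all jumps of $Q$ are downward. Between jumps, $|\dot Q|\le4\mu$. By the bounds above, the total variation of $Q$ is $O(\ln(m/\xi))$.

Up to finitely many points, we can therefore divide $[0,t^*]$ into $O(\ln(m/\xi))$ open intervals, on each of which the variation of $Q$ plus $4\int\mu\,dt$ is at most $\frac15$.

Fix an interval, and let $K=L_{t'}$ be the smallest of the sets $L_t$ that occur in it. For any $t$ in the interval, writing $L=L_t$, we have
$$q_L(t)-q_K(t)\le|Q(t)-Q(t')|+|q_K(t')-q_K(t)|\le\tfrac15.$$
Both $V(L)/V(K)$ and $V(K^c)/V(L^c)$ are at least 1, and their product is at most $e^{1/5}<\frac54$. Hence
$$V(L\setminus K)\le\tfrac14\min\{V(L),V(L^c)\}.$$
By (2) applied to single indices, and then (8),
$$a(L\setminus K,L^c)\le P\,V(L\setminus K)\le\tfrac12a(L,L^c).$$
Since $v_i-v_j\ge1$ for $j\in K$ and $i\notin L$, we obtain
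$$a(L,L^c)\le2a(K,L^c)\le2J_K.$$
As $K$ is a lower set, (5) shows that the interval contributes at most $2U$ to $\int a(L_t,L_t^c)\,dt$.

The same argument applies to the shrinking sets $R_t$. If $R$ is the smallest of them in an interval, then $R^c$ is a lower set and
$$\dot s\,a(R_t,R_t^c)\le2\dot s\,a(R,R_t^c)\le2J_{R^c}.$$
Summing over the intervals in (6) proves (7). Since $U\le3D$ and $\ln(m/\xi)=O(\ln(3n/D))$, Proposition 3 follows. □
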